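\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Kolmogorov-type Lack-of-memory Tests on Finitely Many Rays and their Separation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov-type test of Milo\v sevi\'c and Obradovi\'c for the Pareto law takes a supremum over a two-dimensional set. We study what is lost when this set is reduced to $k$ rays in logarithmic coordinates. The loss is measured by the separation rate in the Kolmogorov distance over all continuous alternatives on $(1,\infty)$, which is $n^{-1/2}$ for the two-dimensional test. For every fixed set of $k\ge2$ rays the rate is no better than $n^{-1/2+1/(3k)}$, and for one ray it is no better than $(\log n)^{-1/2}$. Almost every pair of rays attains the exponent $1/3$, and the bound for one ray is attained under a Diophantine condition. If the diagonal is one of $k\ge2$ rays, the best exponent is $1/2-1/(3k-1)$. If the diagonal is one of $k_n$ rays, where $(\log n)^2\le k_n\le n$, the best rate is $n^{-1/2}\log n/\log k_n$.
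\end{abstract}

\section{Introduction}

Many goodness-of-fit tests measure how far the sample is from satisfying an identity that characterizes the null family; see the survey \cite{nikitin}. The Kolmogorov-type tests among them usually maximize over one real variable. Milo\v sevi\'c and Obradovi\'c \cite{MO} studied three tests that maximize over two. After taking logarithms of the data, their test for the Pareto law checks the lack of memory equation
\begin{equation}\label{lom}
S(s+t)=S(s)S(t),\qquad s,t>0,
\end{equation}
for the survival function $S$.

We ask whether the second dimension is needed. The test is free of the unknown parameter because its index set is invariant under dilations, and the subsets with this invariance are the unions of rays $\{(ax,(1-a)x):x>0\}$. The diagonal $a=1/2$ gives the test of Angus \cite{angus}.

The usual criteria suggest that very few rays suffice. By the theory of the integrated Cauchy equation \cite{laurao}, a single ray characterizes the exponential law if $\log a/\log(1-a)$ is irrational, so it gives a consistent test. For the mixture alternative in \cite{MO}, the two suprema that determine the local Bahadur efficiency are both found on the diagonal.

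The answer changes when power is required uniformly over the alternatives at a given Kolmogorov distance from the null family. We prove the following lower bounds for that distance. They hold for every choice of rays of the indicated kind.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Index set & Lower bound & Attained\\
\hline
one fixed ray & $(\log n)^{-1/2}$ & under a Diophantine condition\\
$k\ge2$ fixed rays & $n^{-1/2+1/(3k)}$ & for $k=2$, a.e., up to $n^{o(1)}$\\
$k\ge2$ fixed rays, diagonal included & $n^{-1/2+1/(3k-1)}$ & for all $k$, a.e., up to $n^{o(1)}$\\
$k_n\ge2$ rays, diagonal included & $n^{-1/2}\log n/\log k_n$ & if $(\log n)^2\le k_n\le n$\\
\hline
\end{tabular}
\end{center}

Here ``a.e.'' refers to Lebesgue measure on the directions. The two-dimensional test has the rate $n^{-1/2}$. A set containing the diagonal needs a power of $n$ rays to keep this rate, and every positive power is enough.

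These results rest on stability estimates for \eqref{lom} on rays. Stability of the conditional form of \eqref{lom} on the whole quadrant is classical \cite{hoang,azlarov}. The closest work we know on a restricted domain is that of Janu\v skevi\v cius \cite{janus}, where one variable takes two incommensurable values. That domain is not invariant under dilations. Diophantine approximation was used for the stability of L\'evy's characterization in \cite{yanush}.

We also borrow a method. Expansions over the zeros of $1-a^s-(1-a)^s$, and the link between these zeros and rational approximation, are known from self-similar strings \cite{lapidus}, renewal theory \cite{boyer} and Kakutani's splitting procedure \cite{drmota,pollicott}, where logarithmic error terms also occur. Our treatment of one ray follows this method. For two rays we need in addition a bound on how close two such functions come to having a common zero. To our knowledge the rates in the table are new.

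Section 2 defines the statistics and states the main theorem. The lower bounds are proved in Section 3 and the upper bounds in Section 4.

\section{Supremum-type Statistics on Rays and their Separation Rates}

Let $X_1,\dots,X_n$ be the logarithms of the observations. Throughout, their distribution function $F$ is continuous with $F(0)=0$, and $S=1-F$. The null hypothesis is that $F$ is exponential, and
\[
d(F)=\inf_{\lambda>0}\sup_{x>0}|S(x)-e^{-\lambda x}|.
\]
For $a\in(0,1/2]$ we always write $b=1-a$. Given $A\subset(0,1/2]$, put
\[
K_n^A=\sup_{a\in A,\,x>0}|H_n(ax,bx)-S_n(x)|,
\]
where $S_n$ is the empirical survival function and
\[
H_n(s,t)=\frac1{n(n-1)}\sum_{i\ne j}I\{X_i>s,\ X_j>t\}.
\]
The choice $A=(0,1/2]$ gives the statistic $K_n^{\mathcal P}$ of \cite{MO}. The test rejects when $K_n^A$ exceeds its null $(1-\alpha)$-quantile, where $\alpha\in(0,1)$ is fixed. The limit of $K_n^A$ in probability, which enters Bahadur's formula for the slope, is
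\[
D_A(F)=\sup_{a\in A,\,x>0}|S(x)-S(ax)S(bx)|.
\]

We say that the separation rate is \emph{at most} $r_n$ if the power tends to one uniformly on $\{d(F)\ge\delta_n\}$ whenever $\delta_n/r_n\to\infty$. It is \emph{at least} $r_n$ if for every $\delta_n=o(r_n)$ there are alternatives $F^{(n)}$, with $d(F^{(n)})\ge\delta_n$ for large $n$, against which the power tends to $\alpha$. Recall that $\xi$ is badly approximable if $|q|\,|q\xi-p|$ is bounded away from zero over integers $p$ and $q\ne0$.

\begin{theorem}\label{main}
In (a)--(c) the set $A$ is fixed.
\begin{itemize}
\item[(a)] If $A=\{a\}$, the rate is at least $(\log n)^{-1/2}$. It is also at most $(\log n)^{-1/2}$ if $\log a/\log b$ is badly approximable.
\item[(b)] If $|A|=k\ge2$, the rate is at least $n^{-1/2+1/(3k)}$. For almost every two-element set $A$ it is at most $n^{-1/3+\kappa}$ for every $\kappa>0$.
\item[(c)] If $|A|=k\ge2$ and $1/2\in A$, the rate is at least $n^{-1/2+1/(3k-1)}$. For almost every choice of the other $k-1$ elements it is at most $n^{-1/2+1/(3k-1)+\kappa}$ for every $\kappa>0$.
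\item[(d)] If $1/2\in A_n$ and $|A_n|\le k_n$, where $k_n\ge2$, the rate of $K_n^{A_n}$ is at least $n^{-1/2}\log n/\log k_n$. If $(\log n)^2\le k_n\le n$, there are such sets for which the rate is at most this quantity. For $A=(0,1/2]$ it is at most $n^{-1/2}$.
\end{itemize}
\end{theorem}

The next lemma reduces the theorem to a comparison of $d(F)$ with $D_A(F)$.

\begin{lemma}\label{power}
Let the sets $A_n$ have a common element, and consider the power of $K_n^{A_n}$ against $F^{(n)}$.
\begin{itemize}
\item[(i)] If $\sqrt nD_{A_n}(F^{(n)})\to\infty$, the power tends to one.
\item[(ii)] If $\sqrt nD_{A_n}(F^{(n)})\to0$ and $F^{(n)}(x)\to1-e^{-x}$ uniformly, it tends to $\alpha$.
\end{itemize}
\end{lemma}
\pf Since $|H_n(s,t)-S_n(s)S_n(t)|\le1/(n-1)$, we have
\[
|K_n^A-D_A(F)|\le3\sup|S_n-S|+1/(n-1)=O_P(n^{-1/2})
\]
uniformly in $A$ and $F$. This proves (i).

Realize the samples so that $S_n=S+n^{-1/2}\beta_n(S)$, where $\beta_n$ is the uniform empirical process. Under the assumptions of (ii), $\sqrt n\,(H_n(ax,bx)-S_n(x))$ equals
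\[
S(bx)\beta_n(S(ax))+S(ax)\beta_n(S(bx))-\beta_n(S(x))+o_P(1)
\]
uniformly in $a\in A_n$ and $x$. By the asymptotic equicontinuity of $\beta_n$ we may replace $S(x)$ by $e^{-x}$. The resulting field converges weakly to a centered Gaussian field with continuous paths on $[0,1/2]\times[0,\infty]$.

Every subsequence has a further subsequence along which the closures of $A_n$ converge in the Hausdorff metric. Along it, $\sqrt nK_n^{A_n}$ has the same limit law under $F^{(n)}$ as under the null. This is the law of the supremum norm of a non-zero centered continuous Gaussian process on a compact set, so it has no atoms \cite{tsirelson}. Statement (ii) follows. \fin

Below, $\lesssim$ denotes an inequality up to a constant, and $\asymp$ a two-sided one. Constants may depend on a fixed set $A$ and on the small parameter $\kappa$, but never on $F$. For sets that vary with $n$ the constants are absolute.

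\section{The Restricted Characterizations and the Lower Bounds}

\begin{theorem}\label{lower}
Let $|A|=k$. In each of the following cases and for all small $\eps>0$ there is $F_\eps$ with $D_A(F_\eps)\lesssim\eps$ and
\begin{itemize}
\item[(a)] $d(F_\eps)\gtrsim(\log(1/\eps))^{-1/2}$, if $k=1$;
\item[(b)] $d(F_\eps)\gtrsim\eps^{1-2/(3k)}$, if $k\ge2$;
\item[(c)] $d(F_\eps)\gtrsim\eps^{1-2/(3k-1)}$, if $k\ge2$ and $1/2\in A$;
\item[(d)] $d(F_\eps)\gtrsim\eps\log(1/\eps)/\log(4k+1)$, for any $k$.
\end{itemize}
The hazard rate of $F_\eps$ lies in $[1/2,3/2]$, and $F_\eps(x)\to1-e^{-x}$ uniformly as $\eps\to0$. In (d) all assertions are uniform in $A$ and $k$.
\end{theorem}

The lower bounds in Theorem \ref{main} follow from Lemma \ref{power}(ii) on taking $\eps=\tau_nn^{-1/2}$, with $\tau_n\to0$ slowly enough.

\subsection{Perturbations of the Exponential Law}

Let $u:\R\to[-1/4,1/4]$ have Lipschitz constant at most $1/4$. Define $F_u$ by $S(x)=\exp\{-x(1+u(\log x))\}$, and put
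\[
R_au(t)=u(t)-a\,u(t+\log a)-b\,u(t+\log b).
\]
The hazard rate of $F_u$ is $1+u+u'$, evaluated at $\log x$. The mean value theorem gives $\sup_x|S(x)-e^{-x}|\le\sup|u|$ and
\begin{equation}\label{defect}
|S(x)-S(ax)S(bx)|\le xe^{-x/2}|R_au(\log x)|.
\end{equation}
For fixed $L$ the function $S$ is bounded below on $[e^{-L},e^L]$. If $\sup|S(x)-e^{-\lambda x}|=\delta$ is small, taking logarithms gives $|1+u-\lambda|\lesssim\delta$ on $[-L,L]$. Therefore
\begin{equation}\label{osc}
d(F_u)\ge c_L\Big(\max_{[-L,L]}u-\min_{[-L,L]}u\Big),\qquad c_L>0.
\end{equation}

The operator $R_a$ multiplies $e^{(s-1)t}$ by
\[
P_a(s)=1-a^s-b^s.
\]
Let $Z_a$ be the set of zeros of $P_a$ with $\re s\ge0$. It contains $1$ and lies in $\re s\le1$.

\begin{lemma}\label{zeros}
The following hold uniformly for $a$ in compact subsets of $(0,1/2]$. If $\re s\ge0$ and $|P_a(s)|$ is small enough, then $|P_a'(s)|\gtrsim1$ and $P_a$ has a zero within $O(|P_a(s)|)$ of $s$. Each point of $Z_a$ is at distance $\gtrsim1$ from the origin and from all other zeros.
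\end{lemma}
\pf The functions $1-X-Y$ and $X\log a+Y\log b$ have no common zero with $|X|,|Y|\le1$, since such a zero would satisfy $Y\log(b/a)=\log(1/a)$. By compactness, $|P_a|+|P_a'|\gtrsim1$ on $\re s\ge0$. Also $P_a'$ and $P_a''$ are bounded on $\re s\ge-1$, and $P_a(0)=-1$. Now apply Taylor's formula and Rouch\'e's theorem. \fin

\begin{lemma}\label{mink}
Let $|A|=k$ and $\nu=(3k-2)/2$. For every small $\eta>0$ there is $\omega$ with $1\lesssim\omega\lesssim\eta^{-\nu}$ and $|P_a(1+i\omega)|\lesssim\eta$ for all $a\in A$. If $k\ge2$ and $1/2\in A$, this holds with $\nu=(3k-3)/2$.
\end{lemma}
\pf Put $\ell=(\log a,\log b)_{a\in A}\in\R^{2k}$ and
\[
W=\{(\theta_a,\theta_a')_{a\in A}:\ |\theta_a|\le\sqrt\eta,\ |a\theta_a+b\theta_a'|\le\eta\}.
\]
Because $a\log a+b\log b\ne0$, the symmetric convex body $W+[-T,T]\ell$ has volume $\gtrsim T\eta^{k/2}\eta^{k-1}$. By Minkowski's theorem it contains a non-zero point $\theta+\omega\ell$ of $2\pi\Z^{2k}$ when $T$ is a large multiple of $\eta^{-\nu}$. Since $W$ is small, $|\omega|\gtrsim1$, and by symmetry we may take $\omega>0$. Finally,
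\[
|P_a(1+i\omega)|=|1-ae^{-i\theta_a}-be^{-i\theta_a'}|\le|a\theta_a+b\theta_a'|+\theta_a^2+\theta_a'^2\lesssim\eta.
\]
For the last statement, represent $a=1/2$ by the single coordinate $\log(1/2)$, with the constraint $|\theta_{1/2}|\le\eta$. The volume in $\R^{2k-1}$ is then $\gtrsim T\eta^{3(k-1)/2}$. \fin

\subsection{Proof of Theorem \ref{lower}}

\emph{Cases (b) and (c).} Apply Lemma \ref{mink} with $\eta=\eps^{1/(\nu+1)}$, and take $u(t)=c\eta^\nu\cos\omega t$ with a small constant $c$. By \eqref{defect} and \eqref{osc}, $D_A(F_u)\lesssim\eps$ and $d(F_u)\gtrsim\eps^{\nu/(\nu+1)}$. The two values of $\nu$ give the two exponents.

\emph{Case (a).} Put $\eta=1/\log(1/\eps)$. Lemmas \ref{mink} and \ref{zeros} give a zero $\rho=\sigma+i\omega$ of $P_a$ with $0\le1-\sigma\lesssim\eta$ and $1\lesssim\omega\lesssim\eta^{-1/2}$. Let $\chi(t)$ equal $0$ for $t\le\log\eps-1$, equal $1$ for $t\ge\log\eps$, and be linear in between. Take
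\[
u(t)=c\sqrt\eta\,\chi(t)\re e^{(\rho-1)t}.
\]
The exponential is bounded on the support of $\chi$, so $u$ is admissible for small $c$. We have $R_au(\log x)=0$ for $x\ge\eps/a$, and hence $D_A(F_u)\lesssim\eps$ by \eqref{defect}. Since $u(0)=c\sqrt\eta$ and $u(\pi/\omega)<0$, \eqref{osc} gives $d(F_u)\gtrsim\sqrt\eta$.

\emph{Case (d).} Let $\ell$ be as in Lemma \ref{mink}, let $N=\lceil\log(1/\eps)/(2\log(4k+1))\rceil$, and take
\[
u(t)=\max_{z\in\Z^{2k}}\Big(\eps(N-\|z\|_1)-\tfrac14|t-z\cdot\ell|\Big)_+.
\]
This function is admissible for small $\eps$. A shift of $t$ by a coordinate of $\ell$ changes $u$ by at most $\eps$, so $D_A(F_u)\le\eps$. At most $(4k+1)^{N-1}\le\eps^{-1/2}$ vectors $z$ contribute to the maximum. The support of $u$ thus has measure at most $8N\sqrt\eps<1$, and $u$ vanishes somewhere in $[-1,1]$. As $u(0)=N\eps$, \eqref{osc} completes the proof. \fin

\section{Attainability of the Lower Bounds}

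By Lemma \ref{power}(i), the upper bounds in Theorem \ref{main} follow from the next theorem. For $A=(0,1/2]$ use part (d) with $k_n=n$, together with $D_A\ge D_{A_n}$.

\begin{theorem}\label{upper}
In (a)--(c) let $\eps>0$ be small, $D_A(F)\le\eps$ and $\kappa>0$.
\begin{itemize}
\item[(a)] If $A=\{a\}$ and $\log a/\log b$ is badly approximable, then $d(F)\lesssim(\log(1/\eps))^{-1/2}$.
\item[(b)] For almost every two-element set $A$, $d(F)\lesssim\eps^{2/3-\kappa}$.
\item[(c)] If $|A|=k\ge2$ and $1/2\in A$, then $d(F)\lesssim\eps^{1-2/(3k-1)-\kappa}$ for almost every choice of the other elements.
\item[(d)] For large $n$ and $(\log n)^2\le k_n\le n$ there is a set $A_n\ni1/2$ with $|A_n|\le k_n$ such that $d(F)\lesssim D_{A_n}(F)\log n/\log k_n+1/n$ for all $F$.
\end{itemize}
\end{theorem}

Put $\Lambda=-\log S$ and rescale so that $\Lambda(1)=1$. On $[0,1]$ both $S(x)$ and $S(ax)S(bx)$ are at least $e^{-2}$. After replacing $\eps$ by $8\eps$ we therefore have
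\begin{equation}\label{add}
|\Lambda(x)-\Lambda(ax)-\Lambda(bx)|\le\eps,\qquad 0\le x\le1,\ a\in A.
\end{equation}
It suffices to estimate $\err=\sup_{0\le x\le1}|\Lambda(x)-x|$, by the following lemma.

\begin{lemma}\label{reduce}
For any $a\in A$ we have $\Lambda(x)\le x/a+\eps$ on $[0,1]$, and $d(F)\lesssim\err+\eps$ with a constant depending only on $a$.
\end{lemma}
\pf Starting from $[0,1]$, repeatedly split every piece of length at least $x/a$ in the ratio $a:b$. This ends with at least $a/x$ pieces, each of length at least $x$. By \eqref{add}, the sum of $\Lambda(\text{length})-\eps$ over the pieces never increases. The first claim follows.

The function $v(x)=|S(x)-e^{-x}|$ satisfies
\[
v(x)\le\eps+S(bx)v(ax)+e^{-ax}v(bx).
\]
Finitely many applications give $v\lesssim\err+\eps$ on $[0,3/a]$. We may assume that $\err+\eps$ is small, so that $S(3)\le1/4$. Then $v(x)\le\eps+\frac12\sup v$ for $x\ge3/a$, which proves the second claim. \fin

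For $t\le0$ put $f(t)=\Lambda(e^t)I\{t\ge\log\eps\}$. This function is non-decreasing, and $f(t)\lesssim e^t$. Write
\[
\nabla_af(t)=f(t)-f(t+\log a)-f(t+\log b).
\]
Let $g_a=\nabla_af$ on $t\le0$ and $g_a=0$ on $t>0$. By \eqref{add} and Lemma \ref{reduce}, $|g_a|\lesssim\eps$, and $g_a$ is supported in $[\log\eps,0]$. We use the transform $\hat g(s)=\int g(t)e^{-st}dt$.

\begin{lemma}\label{explicit}
For $a\in A$, small $\kappa>0$ and large $T$,
\[
\err\lesssim\frac1T+\eps^{1-4\kappa}\sqrt T+\sum_{\rho\in Z_a\setminus\{1\}}\frac{|\hat g_a(\rho)|}{(1+|\rho|/T)^2}.
\]
\end{lemma}
\pf Extend $f$ to $t>0$ by the recursion $\nabla_af=0$. The bound $f(t)\lesssim e^t$ persists, and $\hat f=\hat g_a/P_a$ on $\re s>1$. Fix a smooth probability density $\varphi$ supported in $[0,1]$ and put $f_T(t)=\int f(t-y/T)\varphi(y)dy$. Then
\[
f_T(t)=\frac1{2\pi i}\int_{\re s=2}\frac{\hat g_a(s)}{P_a(s)}\,\hat\varphi(s/T)e^{st}ds,
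\]
and $|\hat\varphi(s/T)|\lesssim(1+|s|/T)^{-2}$ for $0\le\re s\le2$.

Let $\Gamma$ follow the line $\re s=2\kappa$, with detours along circles of radius $\kappa/2$ around the zeros that are within $\kappa/2$ of this line. By Lemma \ref{zeros}, $|P_a|\gtrsim1$ on $\Gamma$ and on suitable horizontal segments of arbitrarily large height. We may therefore move the contour to $\Gamma$. The mean value inequality on discs of radius $\kappa$ and Plancherel's theorem give
\[
\int_\Gamma|\hat g_a|^2|ds|\lesssim\int_0^{4\kappa}\!\!\int_{\log\eps}^0g_a(t)^2e^{-2\sigma t}\,dt\,d\sigma\lesssim\eps^{2-8\kappa}.
\]
By the Cauchy--Schwarz inequality, the integral over $\Gamma$ is $O(\eps^{1-4\kappa}\sqrt T)$ for $t\le0$. The residue at $1$ is $\lambda e^t$ with $\lambda$ real, and $|P_a'|\gtrsim1$ at the other poles. Hence $|f_T(t)-\lambda e^t|\lesssim R$ for $t\le0$, where $R$ is the bound to be proved.

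As $\err\le1$, we may assume $R\le1$, so that $|\lambda|\lesssim1$. For $t\le-1/T$ we have $f_T(t)\le f(t)\le f_T(t+1/T)$. Thus $|\Lambda(x)-\lambda x|\lesssim R$ on $[0,b]$, and by \eqref{add} on $[0,1]$. Taking $x=1$ gives $|\lambda-1|\lesssim R$. \fin

\subsection{One Ray}

We prove Theorem \ref{upper}(a). Put $L=\frac12\log(1/\eps)$ and let $\rho=\sigma+i\omega\in Z_a$. The part of $\hat g_a(\rho)$ coming from $t>-L$ is $O(\sqrt\eps)$. Since $a^\rho+b^\rho=1$, the remaining part equals
\[
a^\rho\int_{-L+\log a}^{-L}f(t)e^{-\rho t}dt+b^\rho\int_{-L+\log b}^{-L}f(t)e^{-\rho t}dt.
\]
On these intervals $f$ is monotone and $O(e^{-L})$. Integration by parts gives
\begin{equation}\label{coef}
|\hat g_a(\rho)|\lesssim e^{-L(1-\sigma)}/|\rho|+\sqrt\eps.
\end{equation}

Consider the zeros with $1-\sigma\le h$, where $h$ is small. The real part of the equation $P_a(\rho)=0$ reads
\[
a^\sigma(1-\cos(\omega\log a))+b^\sigma(1-\cos(\omega\log b))=a^\sigma+b^\sigma-1\lesssim h.
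\]
So $\omega\log a$ and $\omega\log b$ are within $O(\sqrt h)$ of $2\pi\Z$. By Lemma \ref{zeros}, the ordinates of two such zeros differ by some $\Delta\gtrsim1$. Subtracting, we find integers $p,q$ with $0<|q|\lesssim\Delta$ and $|q\log a/\log b-p|\lesssim\sqrt h$. Hence $\Delta\gtrsim h^{-1/2}$. One of these zeros is $1$, and therefore
\[
\sum_{\rho\in Z_a\setminus\{1\},\ 1-\sigma\le h}|\rho|^{-2}\lesssim h.
\]
When $h$ is not small, this follows from the separation of the zeros. Integrating against $Le^{-Lh}dh$ gives $\sum_{\rho\ne1}e^{-L(1-\sigma)}|\rho|^{-2}\lesssim1/L$.

Insert \eqref{coef} in Lemma \ref{explicit}, using $(1+|\rho|/T)^{-2}\le T/|\rho|$ for its first term. This gives $\err\lesssim1/T+T/L+T\sqrt\eps$. Take $T=\sqrt L$. \fin

\subsection{Two Rays}

Let $A=\{a,a'\}$. The second equation controls $\hat g_a(\rho)$ unless $\rho$ is nearly a zero of $P_{a'}$. The following lemma says that this is rare.

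\begin{lemma}\label{metric}
For almost every $(a,a')\in(0,1/2)^2$ and every $\kappa>0$,
\[
\sum_{\rho\in Z_a\setminus\{1\},\ |\rho|\le T}|P_{a'}(\rho)|^{-2}\lesssim T^{1+\kappa},\qquad T\ge1.
\]
\end{lemma}

We first deduce Theorem \ref{upper}(b). The operators $\nabla_a$ and $\nabla_{a'}$ commute and use no values to the right of $t$. Hence
\[
\gamma=\nabla_{a'}g_a-\nabla_ag_{a'}
\]
vanishes for $t\le0$. It is therefore supported in a fixed bounded interval, and $|\gamma|\lesssim\eps$. The separation of the zeros, the mean value inequality and Plancherel's theorem give $\sum_{\rho\in Z_a}|\hat\gamma(\rho)|^2\lesssim\eps^2$.

For $\rho\in Z_a$ we have $\hat\gamma(\rho)=P_{a'}(\rho)\hat g_a(\rho)$. By the Cauchy--Schwarz inequality and Lemma \ref{metric}, the sum in Lemma \ref{explicit} is $O(\eps T^{1/2+\kappa})$. The choice $T=\eps^{-2/3}$ yields $\err\lesssim\eps^{2/3-4\kappa}$, and $\kappa$ is arbitrarily small. \fin

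The proof of Lemma \ref{metric} needs two auxiliary results. Fix a compact interval $I\subset(0,1/2)$; constants may now depend on $I$. For $\sigma\in[0,1]$ and $0<\eta\lesssim1$ put
\begin{gather*}
h=1-\sigma,\qquad w=\frac{\eta}{\sqrt{h+\eta}},\\
B(a,\eta)=\{\zeta\in\R^2:|\zeta_1|\le Cw,\ |a\zeta_1+b\zeta_2|\le C\eta\},
\end{gather*}
where $C$ is a large constant.

\begin{lemma}\label{box}
For $a\in I$ there is $y_0\in\R^2$ such that every solution $y$ of
\[
|1-a^\sigma e^{2\pi iy_1}-b^\sigma e^{2\pi iy_2}|\le\eta
\]
lies in $\pm y_0+\Z^2+B(a,\eta)$. If $\sigma=1$, one may take $y_0=0$.
\end{lemma}
\pf Write $p=a^\sigma$, $q=b^\sigma$ and $(\theta,\theta')=2\pi y\in[-\pi,\pi]^2$. Define $\theta_0\in[0,\pi/2]$ by $|1-pe^{i\theta_0}|=q$, that is,
\[
1-\cos\theta_0=(p+q-1)(1-p+q)/(2p)\asymp h.
\]
A solution satisfies $\cos\theta=\cos\theta_0+O(\eta)$. Hence $|\theta^2-\theta_0^2|\lesssim\eta$ and $\big||\theta|-\theta_0\big|\lesssim w$. In particular,
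\begin{equation}\label{near}
pe^{i\theta}=a+O(\sqrt{h+\eta}),\qquad qe^{i\theta'}=b+O(\sqrt{h+\eta}).
\end{equation}
Let $\zeta$ be the difference, reduced modulo $\Z^2$, of two solutions with $\theta\ge0$. Then $|\zeta_1|\lesssim w$. Subtracting the two relations gives first $|\zeta_2|\lesssim w$, and then
\[
pe^{i\theta}\zeta_1+qe^{i\theta'}\zeta_2=O(\eta+w^2)=O(\eta).
\]
By \eqref{near}, $|a\zeta_1+b\zeta_2|\lesssim\eta$. The solution set is symmetric, so any solution with $\theta\ge0$ can serve as $y_0$. \fin

\begin{lemma}\label{meansq}
Let $M(s,\eta)$ be the measure of $\{a\in I:|P_a(s)|\le\eta\}$. For large $T$, $\sigma\in[0,1]$ and $1/T\le\eta\lesssim1$,
\[
\int_{T/2}^{3T}M(\sigma+i\omega,\eta)^2d\omega\lesssim T\eta\bar\eta\,w^2\log T,\qquad\text{where }\bar\eta=\eta+T^{-1/2}.
\]
\end{lemma}
\pf The map $y(\omega,a)=\frac\omega{2\pi}(\log a,\log b)$ is injective on $[T/2,3T]\times I$. Its Jacobian and $\partial y_1/\partial a$ both have order $T$. Since $y_1/y_2$ is a function of $a$ with non-vanishing derivative, points whose images are within $O(1)$ have $a$-coordinates within $O(1/T)$.

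\emph{Reduction to lattice points.} Cut $I$ into $O(\sqrt T)$ intervals of length at most $T^{-1/2}$. Fix one of them, $J$, and a point $a_0\in J$. If $a\in J$ and $|P_a(\sigma+i\omega)|\le\eta$, then Lemma \ref{box}, applied at $a_0$, gives
\[
y(\omega,a)\in\pm y_0+z+B(a_0,O(\bar\eta))
\]
for some sign and some $z\in\Z^2$. Assign one such sign and $z$ to each point $(\omega,a)$. Fix the sign, let $\Omega$ be the set of points having it, and let $\Omega_z\subset\Omega$ be the set of those assigned to $z$.

On $\Omega_z$ the coordinate $a$ varies by $O(1/T)=O(\eta)$. A second application of Lemma \ref{box} shows that $y(\Omega_z)$ is covered by $O(1)$ translates of a set $B(a,O(\eta))$. Thus $\Omega_z$ has area $O(\eta w/T)$, and each of its sections with $\omega$ fixed has length $O(w/T)$. Writing $\Omega(\omega)$ for the sections of $\Omega$, we obtain
\begin{equation}\label{pairs}
\int|\Omega(\omega)|^2d\omega\lesssim Q\,\eta w^2/T^2.
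\end{equation}
Here $Q$ counts the pairs $(z,z+v)$ for which there are $(\omega,a)\in\Omega_z$ and $(\omega,a')\in\Omega_{z+v}$ with the same $\omega$.

\emph{Counting the pairs.} For such a pair, $y(\omega,a')-y(\omega,a)=v+\zeta$, where $|v|\lesssim\sqrt T$, $|\zeta|\lesssim1$ and $|a_0\zeta_1+b_0\zeta_2|\lesssim\bar\eta$. If $v_1=0$ or $a=a'$, then $|v|\lesssim1$. There are $O(T^{3/2})$ possible points $z$, so these pairs contribute $O(T^{3/2})$.

Otherwise let $\chi$ be the slope of the chord $v+\zeta$. Since $d\log b/d\log a=-a/b$, we have $\chi=-a_0/b_0+O(T^{-1/2})$, and hence
\begin{equation}\label{slope}
v_2-\chi v_1=\chi\zeta_1-\zeta_2=O(\bar\eta).
\end{equation}
In particular, each $v_1$ allows only $O(1)$ values of $v_2$.

Fix $v$ and an integer $j$, and suppose that $\omega\in[j,j+1]$. Then $\log a'-\log a=2\pi v_1/j+O(1/T)$. With $\psi(x)=\log(1-e^x)$, relation \eqref{slope} becomes
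\[
\int_0^1\psi'(\log a+2\pi\tau v_1/j)\,d\tau=\frac{v_2}{v_1}+O\Big(\frac{\bar\eta}{|v_1|}\Big),
\]
where we used $\bar\eta/|v_1|\gtrsim1/T$. As $|\psi''|\asymp1$, this confines $a$ to an interval of length $O(\bar\eta/|v_1|)$. The point $z$ is then within $O(1)$ of an arc of length $O(T\bar\eta/|v_1|)$, so it takes $O(T\bar\eta/|v_1|)$ values. Summing over $j$ and $v$ gives
\[
Q\lesssim T^{3/2}+T^2\bar\eta\log T\lesssim T^2\bar\eta\log T.
\]
Thus \eqref{pairs} is $O(\eta\bar\eta w^2\log T)$. Since $M$ is a sum of $O(\sqrt T)$ functions $|\Omega(\omega)|$, the triangle inequality in $L^2$ completes the proof. \fin

\noindent\textbf{Proof of Lemma \ref{metric}.} For $\rho\ne1$ the function $a'\mapsto P_{a'}(\rho)$ is real-analytic and not identically zero. So for almost every pair all terms of the sum are finite. By conjugation it suffices to treat zeros with large positive ordinates.

Let $N(T,\eta)$ count the $\rho\in Z_a$ with ordinate in $[T,2T)$ and $|P_{a'}(\rho)|\le\eta$. On the disc of radius $\eta$ about such a zero, both $P_a$ and $P_{a'}$ are $O(\eta)$. These discs have bounded overlap, and a fixed fraction of each lies in $0\le\sigma\le1$. For $1/T\le\eta\lesssim1$, Fubini's theorem and Lemma \ref{meansq} give
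\begin{align*}
\iint_{I^2}N(T,\eta)\,da\,da'&\lesssim\eta^{-2}\int_0^1\!\!\int_{T/2}^{3T}M(\sigma+i\omega,O(\eta))^2d\omega\,d\sigma\\
&\lesssim T\eta(\eta+T^{-1/2})\log^2T.
\end{align*}
Let $T$ run through the powers of two, and let $0<\kappa<1/2$. At $\eta=T^{-1/2-\kappa}$ the last bound is $O(T^{-\kappa}\log^2T)$. By the Borel--Cantelli lemma, almost every pair has $N(T,T^{-1/2-\kappa})=0$ for all large $T$.

The sum of $\eta^{-2}N(T,\eta)$ over dyadic $\eta\in[T^{-1/2-\kappa},4]$ has integral $O(T^{1+\kappa}\log^3T)$ over $I^2$. By Markov's inequality and the Borel--Cantelli lemma, it is $O(T^{1+2\kappa})$ for almost every pair. Since $|P_{a'}(\rho)|\le3$, this bounds the contribution of the ordinates in $[T,2T)$. Sum over $T$, and let $\kappa$ and $I$ run through countable families. \fin

\subsection{Rays Including the Diagonal}

We prove Theorem \ref{upper}(c). Let $A=\{1/2,a_1,\dots,a_r\}$, where $r=k-1$, and put $\omega_q=2\pi q/\log2$.

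We use two known counts. Let $G$ be a $C^2$ function on a compact interval on which $G''$ does not vanish, and let $0<\delta<1/2$. Let $N_q(\delta)$ be the number of integers $z$ such that $z/q$ lies in the interval and $qG(z/q)$ is at distance less than $\delta$ from an integer. Then
\begin{equation}\label{counts}
N_q(\delta)\lesssim\delta q+q^{2/3},\qquad\sum_{q\le T}N_q(\delta)\lesssim\delta T^2+\delta^{-1/2}T.
\end{equation}
The first bound is van der Corput's (see \cite{huxley}). The second is due to Vaughan and Velani \cite{vaughan}.

\begin{lemma}\label{diag}
For almost every $(a_1,\dots,a_r)$ and every $\kappa>0$,
\[
\max_j|P_{a_j}(1+i\omega_q)|\gtrsim q^{-2/(3r)-\kappa},\qquad q=1,2,\dots
\]
\end{lemma}
\pf The point $y(\omega_q,a)$ lies on the curve $y_2=qG(y_1/q)$, where $G(x)=\log_2(1-2^x)$, and the curve has slope $-a/b$ there. Suppose that $a\in I$ and $|P_a(1+i\omega_q)|\le\eta$. By Lemma \ref{box}, $y=z+\zeta$ with $z\in\Z^2$, $|\zeta_1|\lesssim\sqrt\eta$ and $|a\zeta_1+b\zeta_2|\lesssim\eta$. Taylor's formula gives $qG(z_1/q)=z_2+O(\eta)$. Counting on a slightly larger interval than $\log_2I$, we get
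\[
M(1+i\omega_q,\eta)\lesssim\sqrt\eta\,N_q(O(\eta))/q.
\]
Put $\delta=T^{-2/(3r)}$ and $\eta=\delta T^{-\kappa}$, with $T$ large. If $r\ge2$, then $\delta\ge T^{-1/3}$, and the first bound in \eqref{counts} gives
\[
\sum_{T\le q<2T}M(1+i\omega_q,\eta)^r\lesssim T(\sqrt\eta\,\delta)^r=T^{-\kappa r/2}.
\]
If $r=1$, the second bound shows that this sum is $O(\sqrt\eta\,T^{1/3})=O(T^{-\kappa/2})$. The Borel--Cantelli lemma, applied on $I^r$ along the powers of two, proves the claim for large $q$. For each remaining $q$ the left side is non-zero almost everywhere. \fin

Put $u(t)=e^{-t}\Lambda(e^t)$ on $(-\log2,0]$ and extend it with period $\log2$. Its variation over a period is $O(1)$. The diagonal equation gives $|\Lambda(x/2)-\Lambda(x)/2|\le\eps/2$. Iterating it, as in Hyers' argument \cite{hyers}, gives $|\Lambda(x)-xu(\log x)|\le\eps$ on $(0,1]$. By \eqref{add} it follows that
\[
\sup|u-\mu_j*u|\lesssim\eps,
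\]
where $\mu_j$ is the measure on $\R/(\log2)\Z$ with masses $a_j$ and $b_j$ at $-\log a_j$ and $-\log b_j$. Its Fourier coefficients are $1-P_{a_j}(1+i\omega_q)$.

Take $N=\lceil T^{2/(3r)+2\kappa}\rceil$ and an integer $m\ge2/\kappa$. Let $\mu$ be the convolution of the $r$ probability measures $(N^{-1}\sum_{l=0}^{N-1}\mu_j^{*l})^{*m}$. Then $\sup|u-\mu*u|\lesssim N\eps$. By Lemma \ref{diag}, the Fourier coefficients $c_q$ of $\mu$ satisfy
\[
|c_q|\le\Big(\frac2{N\max_j|P_{a_j}(1+i\omega_q)|}\Big)^m\lesssim T^{-2},\qquad1\le q\le T.
\]
The Koksma and Erd\H os--Tur\'an inequalities \cite{kuipers} bound the uniform distance of $\mu*u$ from the mean of $u$ by a constant times
\[
\operatorname{Var}(u)\Big(\frac1T+\sum_{q\le T}\frac{|c_q|}{q}\Big)\lesssim\frac1T,
\]
where $\operatorname{Var}$ is the variation over a period. Since $u(0)=1$, we obtain $\err\lesssim1/T+\eps T^{2/(3r)+2\kappa}$. Take $T=\eps^{-3r/(3r+2)}$ and note that $3r/(3r+2)=1-2/(3k-1)$. \fin

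\subsection{A Growing Number of Rays}

We prove Theorem \ref{upper}(d). Put $p=\lfloor\log_2(k_n/\log_2n)\rfloor$, so that $p\asymp\log k_n$. Let $A_n$ consist of the numbers in $[1/(2n),1/2]$ that have at most $p$ significant binary digits. Then $|A_n|\le2^p\log_2n\le k_n$.

For $c\in[0,1]$ put $V(c)=\sup_{0\le x\le1}|\Lambda(cx)-c\Lambda(x)|$. The triangle inequality and \eqref{add} give
\begin{gather*}
V(cc')\le V(c)+V(c'),\qquad V(c/2)\le\tfrac12(\eps+V(c)),\\
V(1-a)\le V(a)+\eps\quad(a\in A_n).
\end{gather*}
Let $V^*$ be the maximum of $V$ over the multiples of $2^{-p}$. The last two inequalities give $V^*\le3\eps/2+V^*/2$, so $V^*\le3\eps$. Halving preserves this bound. Hence $V(a)\le3\eps$ and $V(1-a)\le4\eps$ for all $a\in A_n$.

Let $y\in[1/2,1]$. If $1-y\ge1/n$, round $1-y$ down to $p$ significant digits. This gives $a\in A_n$, and $y'=y/(1-a)$ satisfies
\[
0\le1-y'\le2^{2-p}(1-y).
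\]
Repeating this step, we write $y$ as a product of $O(\log n/p)$ factors $1-a$ with $a\in A_n$ and one factor $y^*\in(1-1/n,1]$.

Let $a_0$ be the power of two in $[1/n,2/n)$. Then $\Lambda((1-a_0)x)\le\Lambda(y^*x)\le\Lambda(x)$, so $V(y^*)\le4\eps+2/n$. Therefore
\[
V(y)\lesssim\eps\log n/\log k_n+1/n.
\]
Halving extends this to all $y\in[0,1]$. Since $|\Lambda(y)-y|\le V(y)$, Lemma \ref{reduce} with $a=1/2$ completes the proof. \fin

\section{Conclusion}

The two-dimensional supremum in the Pareto test of \cite{MO} cannot be replaced by a fixed finite number of rays without losing a power of $n$ in the separation rate. The alternatives responsible for the loss have hazard rates between $1/2$ and $3/2$ on the logarithmic scale. We found the best rate for one ray, the best exponent for two rays, and the best exponent for any fixed number $k\ge2$ of rays that include the diagonal. For sets that contain the diagonal and have between $(\log n)^2$ and $n$ rays, we found the best rate up to a constant.

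Two questions remain open. For $k\ge3$ arbitrary rays, our results only place the least possible loss in the exponent between $1/(3k)$ and $1/(3k-1)$. Also, the upper bounds for fixed $k\ge2$ hold for almost every choice of directions, and they do not identify an explicit choice.

\end{document}
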